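\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MAJ}{\operatorname{MAJ}}

\title{Sharp Limits on Learning from Random Counter-examples\\ with an Inexact or Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning from random counter-examples (LRC) model, a target in a finite class $H$ can be identified from $\OO(\log|H|)$ counter-examples, provided that the learner knows the distribution that generates them. We study how much of this knowledge is needed.

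Bhatia's Randomized algorithm turns out to have a sharp threshold. If its estimate of every probability is correct to within a factor $3.39$, it learns in logarithmic expected time. Errors of a factor $3.40$ can force $|H|^{\Omega(1)}$ time, even for a uniformly random target. We identify the critical constant exactly. For his Majority algorithm we find the exact leading constant at every level of error. With no error its worst-case learning time is $(2-o(1))\log_2|H|$, which answers a question he left open. Finally, when the distribution is unknown and the target is random, the best possible learning time over all proper learners is $\Theta(\sqrt{|H|})$ for the worst class. For learners that query only consistent hypotheses it is $\Theta(|H|)$.
\end{abstract}

\section{Introduction}

An interactive learner deploys a hypothesis, is shown a mistake, and tries again. If an adversary selects the mistakes and the hypotheses must come from the class $H$, the learner may have to try nearly all of them. \citet{AD17} showed that $\log_2|H|$ counter-examples suffice in expectation when they are drawn from a distribution $\PP$. \citet{Bha18} gave two simpler algorithms with logarithmic learning time. His Majority algorithm queries the hypothesis nearest to the majority vote. His Randomized algorithm, designed for a target drawn from a known prior, samples its query from the posterior.

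All three algorithms take $\PP$ as input. A recommender system, however, has at best an estimate of how often its users will comment on each item. One might hope that this does not matter when the target is random. The Randomized algorithm uses $\PP$ only to reweight the surviving hypotheses, and a distribution fixed in advance cannot be tailored to a random target. We show that it does matter. Errors are measured by the \emph{distortion} $\kappa\ge1$ of the estimate $\Ph$, which is the largest value of $\PP(x)/\Ph(x)$ divided by the smallest. Our results are the following.

\begin{itemize}
\item {\bf Majority learning algorithm:} Its worst-case expected learning time is $(1+\kappa-o(1))\log_2|H|$ (Theorem~\ref{thm:maj}). For $\kappa=1$, Bhatia proved the bound $\log_{4/3}|H|\approx2.41\log_2|H|$ and asked whether it can be improved. The constant can be lowered to $2$ and no further.

\item {\bf Randomized learning algorithm:} Let $\kappa^*=11.54\ldots$ be defined by
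\[
z-1-\ln z=\ln 2,\qquad z=\frac{\kappa^*\ln\kappa^*}{\kappa^*-1}.
\]
For every $\kappa<\kappa^*$ the expected learning time is $\OO(\log|H|)$ (Theorem~\ref{thm:below}). For every $\kappa>\kappa^*$ there are binary classes on which it is $|H|^{\Omega(1)}$ for a uniformly random target (Theorem~\ref{thm:above}). This is our main construction.

\item {\bf Arbitrary learning algorithms:} If $\PP$ is unknown, every learner needs $\Omega(\sqrt{|H|})$ counter-examples on some class, even for a uniformly random target, and $2\sqrt{|H|}$ always suffice (Theorem~\ref{thm:sqrt}). To attain this rate a learner must query hypotheses that it has already refuted.

\item {\bf Classes of Littlestone dimension two:} There are classes with $|H|^{1+o(1)}$ examples that are learnable from $\OO(1)$ counter-examples when $\PP$ is known, but need $\exp(\Omega(\sqrt{\log|H|}))$ for a random target when it is not (Theorem~\ref{thm:ldim}).
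\end{itemize}

\section{Related Work}

The LRC model is due to \citet{AD17}. Their analysis compares the progress made on a pair (query, target) with the progress made on the reversed pair, and our upper bounds use the same symmetry. \citet{CFR23} replaced $\log_2|H|$ by twice the Littlestone dimension \citep{Lit88}. \citet{BLMMN26} obtained a bound of that order for every symmetric teacher. In both works the learning rule depends on the teacher's distribution. Both also observe that a target of very small mass is hard to find among disjoint concepts. That example selects the target adversarially, whereas our lower bounds for an unknown distribution hold for a uniform target. The upper bound in Theorem~\ref{thm:maj} is routine. It combines Bhatia's lemma on the majority hypothesis with a count of halvings, as in \citet{BLMMN26}. The new part of that theorem is the matching example.

The Randomized algorithm is a form of Thompson sampling, and tracking the log-posterior of the truth is a standard way to analyze such algorithms \citep[see][]{RVR16}. In bandit problems, Thompson sampling is known to be sensitive to a wrong prior \citep{LL16,Sim21}, to approximate inference \citep{PAD19} and to a wrong model \citep{DCQ26}. In our setting the prior is correct, inference is exact, and each counter-example permanently removes a wrong hypothesis. We know of no earlier threshold for this setting. \citet{Maa91} showed that a uniformly random consistent hypothesis makes $\OO(\log|H|)$ mistakes on an oblivious sequence of examples. Theorem~\ref{thm:sqrt} shows that the same rule can take linear time in the LRC model, even for a random target.

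Bounded distortion is the bounded range condition of differential privacy. Lemma~\ref{lem:kl} is known there \citep{DDR20}, and its proof is the usual one for reverse Pinsker inequalities \citep{Bin19}. Lemma~\ref{lem:sqrtup} uses a leave-one-out argument in the style of \citet{HLW94}.

\section{Learning Models}

A concept class is a finite matrix $H$ with distinct rows. Rows are hypotheses, the columns form the set $X$ of examples, and $h(x)$ denotes an entry. The teacher holds a target $h^*\in H$ and a distribution $\PP$ on $X$ with full support. In each round the learner queries some $h\in H$. If $h=h^*$, learning ends. Otherwise the teacher draws $x$ from $\PP$ conditioned on $h(x)\ne h^*(x)$ and reveals $x$ and $h^*(x)$. The \emph{learning time} is the number of counter-examples received. A hypothesis \emph{survives} if it agrees with all the values revealed so far. A learner is \emph{consistent} if it queries only survivors.

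We use two variants. In the \emph{inexact} model the learner is given a full-support estimate $\Ph$ and uses it in place of $\PP$. In the \emph{unknown distribution} model it is given no information about $\PP$. Whenever the target is random, it is drawn from a known prior $\QQ$ after $\PP$ has been fixed. Our upper bounds allow arbitrary entries in $H$, and our lower bounds use binary entries.

\section{Algorithmic Results}

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:maj} and~\ref{sec:rand} treat the Majority and Randomized algorithms in the inexact model. Section~\ref{sec:arb} treats all learners in the unknown distribution model.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}
For $h\neq g$, let $D(h,g)=\{x: h(x)\ne g(x)\}$. Let $\PP(h,g)$ and $\Ph(h,g)$ denote $\PP$ and $\Ph$ conditioned on $D(h,g)$.
\end{definition}

\begin{definition}
The estimate $\Ph$ has \emph{distortion at most $\kappa$} if for some $a>0$ we have $a\le \PP(x)/\Ph(x)\le\kappa a$ for all $x$.
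\end{definition}

\begin{definition}
Let $z=z(\kappa)=\kappa\ln\kappa/(\kappa-1)$, with $z(1)=1$, and let $\sigma(\kappa)=z-1-\ln z$. The function $\sigma$ increases from $0$ to $\infty$. The \emph{critical distortion} $\kappa^*$ is the solution of $\sigma(\kappa^*)=\ln2$. Numerically, $11.54<\kappa^*<11.55$.
\end{definition}

In constructions we give unnormalized masses. Equal columns can be merged by adding their masses. This does not increase the distortion or change the behavior of either algorithm.

\begin{lemma}\label{lem:kl}
If the distortion is at most $\kappa$, then $\mathrm{KL}\big(\PP(h,g)\,\|\,\Ph(h,g)\big)\le\sigma(\kappa)$ for all $h\ne g$.
\end{lemma}
\begin{proof}
Assume $\kappa>1$. The likelihood ratio $r$ of the two conditional distributions lies in some interval $[a,\kappa a]$ and has mean $1$ under $\Ph(h,g)$. Bounding the convex function $r\ln r$ by its chord on this interval gives $\mathrm{KL}\le\ln a+(1-a)z$. This expression is largest at $a=1/z$, where it equals $\sigma(\kappa)$.
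\end{proof}

\subsection{Majority Learning Algorithm}\label{sec:maj}

\begin{definition}
Let $\MAJ(x)$ be a most frequent value in column $x$ among the survivors. The Majority algorithm queries a survivor $\hat h$ that minimizes $\Ph(\hat h(x)\ne\MAJ(x))$. Ties may be broken in any way.
\end{definition}

\begin{theorem}\label{thm:maj}
Fix $\kappa\ge1$. With distortion at most $\kappa$, the Majority algorithm has expected learning time at most $(1+\kappa)\log_2|H|$ for every target. There are arbitrarily large instances on which it needs $(1+\kappa-o(1))\log_2|H|$.
\end{theorem}
\begin{proof}
Suppose $\hat h\ne h^*$. Let $D=D(\hat h,h^*)$ and $S=\{x\in D:h^*(x)=\MAJ(x)\}$. Within $D$, the query can agree with $\MAJ$ only outside $S$, so its minimality gives $\Ph(S)\le\Ph(D\setminus S)$. Hence $\PP(S)\le\kappa\PP(D\setminus S)$. A counter-example outside $S$ removes at least half of the survivors. Each counter-example therefore lowers the binary logarithm of their number by at least $1/(1+\kappa)$ in expectation, which proves the upper bound.

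For the lower bound let $k\ge2$. The class consists of the all-zero target and groups $C_1,\dots,C_k$ with $|C_i|=2^{k-i}(k+1)$. Thus $|H|\le2^k(k+1)$. A member of $C_i$ has value $1$ on a column $x_i$ and on one private column, and value $0$ elsewhere. Under $\Ph$ each $x_i$ has mass $1$ and each private column has mass $1-1/k$. Under $\PP$ the private masses are multiplied by $\kappa$.

Suppose that $C_1,\dots,C_{i-1}$ are gone and that fewer than $k$ members of $C_i$ have been removed. Then $C_i$ holds a strict majority of at least three survivors, so $\MAJ$ is the indicator of $x_i$. Members of $C_i$ are at distance $1-1/k$ from $\MAJ$, and all other survivors are at distance at least $1$. So the query lies in $C_i$. With probability $\pi=1/(1+\kappa(1-1/k))$ the reply is $x_i$, which removes exactly $C_i$. Otherwise only the query is removed.

We can therefore couple the run with independent geometric variables $T_1,\dots,T_k$ of mean $1/\pi$ so that the learning time is $\sum_iT_i$ whenever all $T_i\le k$. Its expectation is at least
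\[
k\,\EE[T_1\mathbf 1_{T_1\le k}]\,\Pr[T_1\le k]^{k-1}=(1+\kappa-o(1))k.\qedhere
\]
\end{proof}

\subsection{Randomized Learning Algorithm}\label{sec:rand}

Algorithm~\ref{alg:rand} is Bhatia's Randomized algorithm run with the estimate $\Ph$. His update multiplies by the likelihood $\Ph(x)/\Ph(D(h,g))$. We omit the factor $\Ph(x)$, which is common to all survivors.

\begin{algorithm}[ht]
\caption{Randomized learning algorithm with estimate $\Ph$}\label{alg:rand}
Set $w(g)=\QQ(g)$ for all $g\in H$\;
\While{the teacher has not accepted}{
Query a survivor $h$ drawn with probability proportional to $w(h)$\;
On a counter-example $x$, remove every $g$ with $g(x)\ne h^*(x)$\;
Divide $w(g)$ by $\Ph(D(h,g))$ for every survivor $g$\;
}
\end{algorithm}

Theorem~\ref{thm:below} shows that in each round symmetry earns the target one bit of log-posterior, while the error in $\Ph$ costs at most $\sigma(\kappa)$ nats. The rest of the section shows that learning can stall as soon as the cost exceeds one bit. Lemma~\ref{lem:rates} computes the effect of one query in our construction, and Lemma~\ref{lem:handover} deduces that some group of wrong hypotheses is always predicted to outweigh the target. Lemmas~\ref{lem:conc} and~\ref{lem:start} control the randomness. Theorem~\ref{thm:above} combines them.

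\begin{theorem}\label{thm:below}
Let the distortion be at most $\kappa<\kappa^*$. For every target with $\QQ(h^*)>0$, the expected learning time of Algorithm~\ref{alg:rand} is at most
\[
\frac{\ln(1/\QQ(h^*))}{\ln2-\sigma(\kappa)}.
\]
For $h^*\sim\QQ$ it is therefore at most $\ln|H|/(\ln2-\sigma(\kappa))$.
\end{theorem}
\begin{proof}
Let $q$ be the normalized weights of the survivors, $p=q(h^*)$ and $\Phi=\ln(1/p)$. Set $\Phi=0$ once learning ends. Consider a round with $p<1$ and a query $h\ne h^*$. A counter-example $x$ changes $\Phi$ by $\ln\big(m_h(x)/\Ph(x\mid D(h,h^*))\big)$, where
\[
m_h(x)=\sum_{g:\,g(x)=h^*(x)}q(g)\frac{\Ph(x)}{\Ph(D(h,g))}.
\]
By Lemma~\ref{lem:kl} and Jensen's inequality, the expected change given $h$ is at most $\sigma(\kappa)+\ln u_h$, where
\[
u_h=\sum_{x\in D(h,h^*)}m_h(x)=\sum_{g\ne h}q(g)\frac{\Ph\{x:g(x)=h^*(x)\ne h(x)\}}{\Ph(D(h,g))}.
\]
The sets $\{g=h^*\ne h\}$ and $\{h=h^*\ne g\}$ are disjoint subsets of $D(h,g)$. Pairing the terms $(h,g)$ and $(g,h)$ gives
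\[
\sum_{h\ne h^*}q(h)u_h\le\frac{1-\sum_gq(g)^2}{2}\le\frac{1-p^2}{2}.
\]
By Jensen's inequality again, the expected change of $\Phi$ in the round is at most
\[
p\ln p+(1-p)\Big(\sigma(\kappa)+\ln\frac{1+p}{2}\Big)\le-(1-p)\big(\ln2-\sigma(\kappa)\big).
\]
Here we used $\ln p\le p-1$ and $\ln(1+p)\le p$. The round produces a counter-example with probability $1-p$, and $\Phi\ge0$. Summing over the rounds proves the first claim. The second holds because the entropy of $\QQ$ is at most $\ln|H|$.
\end{proof}

Now fix $\kappa\in(\kappa^*,12]$ and put $\gamma=\sigma(\kappa)-\ln2$. Then $0<\gamma<0.03$ and $2.67<z<2.72$.

A group of wrong hypotheses can be built to gain weight on the target at rate $\gamma$. It loses a constant fraction of its members per round on average, so it lasts only $\OO(\log|H|)$ rounds. A polynomial delay needs a long chain of such \emph{amplifiers}, each left nearly intact until its turn. We arrange this by placing them at geometrically decreasing scales. The difficulty is that queries to one amplifier then \emph{lower} the weight of the next. We repair this with \emph{relays}, which lose weight when queried but raise the groups after them.

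\begin{definition}\label{def:types}
An index $k\ge1$ is an \emph{amplifier} if $k\equiv1\pmod{51}$, and a \emph{relay} otherwise. Set
\[
(\beta_k,p_k)=\begin{cases}\big(\frac{z-1}{\kappa-1},\,1-\frac1\kappa\big)&\text{for an amplifier,}\\ (0.3,\,0.1)&\text{for a relay,}\end{cases}
\]
and put $z_k=1+(\kappa-1)\beta_k$ and $\phi_k=-\ln(1-p_k)/p_k$. An amplifier has $0.15<\beta_k<0.164$ and $z_k=\phi_k=z$. A relay has $4.15<z_k\le4.3$ and $\phi_k<1.06$.
\end{definition}

We will choose constants $\rho,\delta,c>0$ and an integer $B$, in this order, depending only on $\kappa$. Then we let $N\to\infty$. Put $L=\ln N$ and $G=\lfloor N^c\rfloor$.

\begin{definition}\label{def:class}
The class $H$ is the disjoint union of groups $C_1,\dots,C_{G+1}$, where $|C_1|=2BGN$, $|C_k|=N$ for $2\le k\le G$, and $|C_{G+1}|=GN$. The prior is uniform. The columns and a measure $\mu$ on them are as follows.
\begin{itemize}
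\item Each $h\in C_k$ has a \emph{private} column, on which it alone has value $1$. Its mass is $\beta_k\rho^k$ if $k\le G$, and $\rho^{G+1}$ if $k=G+1$.
\item For each $k\le G$ there is a \emph{pool} of columns of total mass $(1-\beta_k)\rho^k/p_k$. The mass is spread over vectors in $\{0,1\}^H$ according to a product distribution. An entry is $1$ with probability $0.99$ in groups before $C_k$, with probability $p_k$ in $C_k$, and with probability $0$ in later groups.
\end{itemize}
The estimate $\Ph$ is proportional to $\mu$. The distribution $\PP$ is obtained from $\mu$ by multiplying the private masses by $\kappa$. So the distortion is at most $\kappa$.
\end{definition}

The hard targets are those in $C_{G+1}$. Each is zero except on one column of tiny mass, so we first ignore that column.

\begin{definition}\label{def:ideal}
In the \emph{ideal run}, a query $h\in C_i$ with $i\le G$ is answered by a column drawn from $\PP$ conditioned on $h(x)=1$, with revealed value $0$. A query in $C_{G+1}$ stops the run.

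The \emph{kind} of the reply is either ``private'' or ``pool $l$'' for some $l\ge i$, and its distribution depends only on $i$. Given the kind, the survivors in $C_k\setminus\{h\}$ remain independently with a common probability $s_k$. This is $1-p_k$ for pool $k$, is $0.01$ for a pool $l>k$, and is $1$ otherwise. Write $\|h\|=\mu\{x:h(x)=1\}$. For $h\in C_i$ and $g\in C_k\setminus\{h\}$, define
\[
W_{ik}=\ln\frac{\|h\|}{\mu(D(h,g))},\qquad E_{ik}=\EE[-\ln s_k],\qquad R_{ik}=W_{ik}-E_{ik}.
\]
At any time, let $n_i$ be the number of queries made so far in $C_i$, and put
\[
Y_k=\sum_in_iR_{ik},\qquad \Lambda_k=\sum_in_iE_{ik}.
\]
\end{definition}

After rescaling all weights by a common factor, each survivor in $C_k$ has weight exactly $\exp(\sum_in_iW_{ik})$. We use this scaling from now on. Thus $\Lambda_k$ predicts the logarithmic loss in the size of $C_k$, and $Y_k$ predicts the logarithmic gain in its total weight. Note that $0\le-\ln s_k<5$ and $W_{i,G+1}\le0$.

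\begin{lemma}\label{lem:rates}
If $\rho$ is small enough, the following hold for all $i,k\le G$.
\begin{enumerate}
\item[(a)] If $i<k$, then $W_{ik}\le\rho^{k-i}$ and $E_{ik}\le\rho^{k-i}$. Moreover $R_{ik}\ge-0.2\rho^{k-i}$ if both indices are amplifiers, and $R_{ik}\ge0.1\rho^{k-i}$ otherwise.
\item[(b)] An amplifier has $R_{kk}\ge\gamma/2$. A relay has $-1\le R_{kk}\le-1/2$.
\item[(c)] If $i>k$, then $-\frac{\gamma}{10}\rho^{k-i}\le R_{ik}\le-1/2$.
\item[(d)] A query in $C_k$ is answered from pool $k$ with probability at least $0.1$.
\end{enumerate}
\end{lemma}
\begin{proof}
All implied constants in this proof are absolute. Let $h\in C_i$ and $g\in C_k\setminus\{h\}$. We have $\|h\|=\rho^i(1+\OO(\rho))$, and the unnormalized $\PP$-mass of $\{h=1\}$ is $\rho^i(z_i+\OO(\rho))$. So the reply comes from pool $i$ with probability $(1-\beta_i)/z_i+\OO(\rho)$. The leading term exceeds $0.16$, which gives (d).

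For (a), use $\mu(D(h,g))=\|h\|+\|g\|-2\mu\{h=g=1\}$ and $\mu\{h=g=1\}=0.99(1-\beta_k)\rho^k+\OO(\rho^{k+1})$. They give
\[
W_{ik}=\rho^{k-i}\big(1.98(1-\beta_k)-1+\OO(\rho)\big).
\]
The reply comes from pool $k$ with probability $\rho^{k-i}\big(0.99(1-\beta_k)/(p_kz_i)+\OO(\rho)\big)$, and from a later pool with probability $\OO(\rho^{k-i+1})$. Hence
\[
E_{ik}=\rho^{k-i}\big(0.99(1-\beta_k)\phi_k/z_i+\OO(\rho)\big).
\]
Both leading coefficients are below $0.9$. The leading coefficient of $R_{ik}$ is $0.99(1-\beta_k)(2-\phi_k/z_i)-1$. It is at least
\[
\begin{array}{ll}
0.99\cdot0.7\cdot(2-1.06/2.67)-1>0.11&\text{if $k$ is a relay,}\\
0.99\cdot0.836\cdot(2-2.72/4.15)-1>0.11&\text{if $k$ is an amplifier and $i$ is a relay,}\\
0.99\cdot0.836-1>-0.18&\text{if both are amplifiers.}
\end{array}
\]

For (b), we have $\mu(D(h,g))=2\rho^k\big(1-(1-\beta_k)p_k+\OO(\rho)\big)$, so
\[
R_{kk}=-\ln\big(2-2(1-\beta_k)p_k\big)-(1-\beta_k)p_k\phi_k/z_k+\OO(\rho).
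\]
For a relay the leading term lies between $-0.65$ and $-0.62$. For an amplifier, $(1-\beta_k)p_k=1-z/\kappa$ and $\phi_k=z_k$. Since $\ln\kappa+z/\kappa=z$, the leading term is
\[
\ln\frac{\kappa}{2z}-1+\frac z\kappa=z-1-\ln z-\ln2=\gamma.
\]

For (c), we have $\mu(D(h,g))=\rho^k(1+\OO(\rho))$, so $R_{ik}=-(i-k)\ln(1/\rho)+\OO(1)$. The claim follows because $\sup_{m\ge1}m\rho^m\ln(1/\rho)\to0$ as $\rho\to0$.
\end{proof}

The next lemma is deterministic and does not depend on the order of the queries. This spares us from following the passage of weight from group to group.

\begin{lemma}\label{lem:handover}
Let $\rho$ be small enough and let $\delta=\gamma\rho^{51}/560$. Let $j$ and $j'=j+51\le G$ be amplifiers. Suppose that $n_j\ge L/20\ge n_{j'}$, that $n_i=0$ for $i>j'$, and that $n_i\le400L$ for all $i$. Put $U=\sum_in_i\rho^{j'-i}$. Then some $k$ with $j<k\le j'$ satisfies
\[
Y_k\ge\rho U+\delta L\qquad\text{and}\qquad\Lambda_k\le L/2.
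\]
\end{lemma}
\begin{proof}
Let $\lambda_{j'}=1$, and let $\lambda_k=1/20$ for the $50$ relays between $j$ and $j'$. Then
\[
\sum_{k=j+1}^{j'}\lambda_k\rho^{j'-k}Y_k=\sum_{i\le j'}n_i\rho^{j'-i}a_i,\qquad\text{where } a_i=\sum_{k=j+1}^{j'}\lambda_k\rho^{i-k}R_{ik}.
\]
Lemma~\ref{lem:rates} gives
\[
a_i\ge\begin{cases}-0.2+\frac{50}{20}\cdot0.1&\text{if }i\le j,\\[2pt] 0.1-\frac1{20}-\frac{50}{20}\cdot\frac\gamma{10}&\text{if }j<i<j',\\[2pt] \frac\gamma2-\frac{50}{20}\cdot\frac\gamma{10}&\text{if }i=j'.\end{cases}
\]
In every case $a_i\ge\gamma/4$. The $\lambda_k$ sum to $7/2$, so some $k$ has $\rho^{j'-k}Y_k\ge\gamma U/14$, and hence $Y_k\ge\gamma U/14$. Since $U\ge\rho^{51}L/20$, the first claim follows once $\rho\le\gamma/28$.

By Lemma~\ref{lem:rates}(a), the indices $i<k$ contribute at most $800\rho L$ to each of $Y_k$ and $\Lambda_k$. If $k$ is a relay, parts (b) and (c) give $0\le Y_k\le800\rho L-\frac12\sum_{i\ge k}n_i$, so $\sum_{i\ge k}n_i\le L/20$ for small $\rho$. If $k=j'$, this last bound holds by assumption. In both cases $\Lambda_k\le800\rho L+5L/20\le L/2$.
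\end{proof}

Fix $\rho\le\gamma/28$ so that both lemmas hold, and set $c=\delta^2/200$. Let $S_k$ be the current number of survivors in $C_k$. Let $F_k$ be the sum of the values of $-\ln s_k$ over the rounds so far.

\begin{lemma}\label{lem:conc}
With probability $1-o(1)$, the following hold for all $k\le G$ throughout the first $G$ rounds of the ideal run.
\begin{enumerate}
\item[(i)] $n_k\le400L$.
\item[(ii)] If $\Lambda_k\le L/2$, then $F_k\le\Lambda_k+\delta L/4$.
\item[(iii)] If $F_k\le2L/3$, then $S_k\ge\frac12|C_k|e^{-F_k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each statement fails for a given $k$ with probability $o(1/G)$. Recall that a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$.

(i) By Lemma~\ref{lem:rates}(d) and $p_k\ge0.1$, a query in $C_k$ multiplies $S_k$ by at most $0.99$ in expectation. So $S_ke^{n_k/100}$ is a supermartingale, and it starts below $N^2$. Just before $n_k$ exceeds $400L$ we have $S_k\ge1$, so the supermartingale is at least $N^4/2$. This has probability at most $2/N^2$.

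(ii) Let $\eta=\delta/20$. For $0\le\xi\le5$ we have $e^{\eta\xi}\le1+(\eta+5\eta^2)\xi$. Hence $\exp(\eta F_k-(\eta+5\eta^2)\Lambda_k)$ is a supermartingale. If (ii) fails, its exponent is at least $\eta\delta L/4-5\eta^2L/2=\delta^2L/160$. This has probability at most $N^{-\delta^2/160}$.

(iii) We track the bound $S_k\ge(1-N^{-1/10})^r|C_k|e^{-F_k}$ after $r$ rounds. It implies (iii) because $r\le G=o(N^{1/10})$. Suppose that it holds before a round, and that the kind of the reply keeps $F_k\le2L/3$. The new count dominates a $\mathrm{Bin}(S_k-1,s_k)$ variable, and $s_kS_k\ge N^{1/3}/2$. By the Chernoff bound it falls below $(1-N^{-1/10})s_kS_k$ with probability $\exp(-\Omega(N^{2/15}))$. A union bound over the rounds finishes the proof.
\end{proof}

\begin{lemma}\label{lem:start}
If $B$ is large enough, then with probability at least $3/4-o(1)$ the first $\lceil L/20\rceil$ queries of the ideal run all lie in $C_1$.
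\end{lemma}
\begin{proof}
Draw in advance the kinds of the replies to successive queries in $C_1$. They give independent values $\xi_1,\xi_2,\ldots\in[0,5]$ of $-\ln s_1$, each of mean $E_{11}$. By Hoeffding's inequality and a union bound, there is a constant $b=b(\gamma)$ such that, with probability at least $7/8$,
\begin{equation}\label{eq:walk}
\xi_1+\dots+\xi_n\le n(E_{11}+\gamma/8)+b
\end{equation}
for all $n$.

Suppose that the first $n<L/20$ queries lie in $C_1$, and that \eqref{eq:walk} and Lemma~\ref{lem:conc}(iii) hold at this time. Then $F_1\le L/4$, and by Lemma~\ref{lem:rates}(b) the total weight of $C_1$ is at least $BGNe^{3\gamma n/8-b}$. There are fewer than $2GN$ other hypotheses, each of weight at most $e^{\rho n}\le e^{\gamma n/8}$. The next query therefore lies outside $C_1$ with probability at most $2B^{-1}e^{b-\gamma n/4}$. Choose $B$ so that these numbers sum to at most $1/8$.
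\end{proof}

\begin{theorem}\label{thm:above}
For every $\kappa>\kappa^*$ there is $c'>0$ with the following property. There are arbitrarily large binary classes $H$, with distributions $\PP$ and estimates $\Ph$ of distortion at most $\kappa$, on which Algorithm~\ref{alg:rand} with the uniform prior has expected learning time at least $|H|^{c'}$ for a uniformly random target.
\end{theorem}
\begin{proof}
We may assume $\kappa\le12$ and use Definition~\ref{def:class}. In the ideal run, call the least amplifier $j'$ with $n_{j'}<L/20$ the \emph{frontier}. It never decreases. During the first $G$ rounds it is at most $1+51\cdot20G/L\le G/2$. Call a query \emph{premature} if it lies in a group beyond the frontier. By Lemma~\ref{lem:start}, a premature query occurs while the frontier is $1$ with probability at most $1/4+o(1)$.

Consider a time at which $j'>1$, no query has been premature, and (i)--(iii) of Lemma~\ref{lem:conc} hold. Lemma~\ref{lem:handover} applies with $j=j'-51$ and gives an index $k$. By (ii), $F_k\le\Lambda_k+\delta L/4\le2L/3$. By (iii), the total weight of $C_k$ is at least
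\[
\tfrac12N\exp(Y_k-\delta L/4)\ge\tfrac12N^{1+3\delta/4}e^{\rho U}.
\]
Fewer than $2GN$ hypotheses lie beyond the frontier. By Lemma~\ref{lem:rates}(a) and $W_{i,G+1}\le0$, each has weight at most $e^{\rho U}$. So the next query is premature with probability at most $4GN^{-3\delta/4}$. Over $G$ rounds this sums to $o(1)$. With probability at least $3/4-o(1)$, then, the first $G$ queries all lie in groups of index at most $G/2$.

Now take a target $h^*\in C_{G+1}$. For such a query $h$, the set $D(h,h^*)$ consists of $\{h=1\}$ and the private column of $h^*$. That column is returned with probability at most $\kappa\rho^{G/2}$, and otherwise the reply is distributed as in the ideal run. Since $G\kappa\rho^{G/2}=o(1)$, the real run also receives at least $G$ counter-examples with probability at least $3/4-o(1)$. A uniform target lies in $C_{G+1}$ with probability at least $1/(2B+2)$, and $|H|\le N^2$. The theorem follows with $c'=c/3$.
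\end{proof}

The threshold can also be stated pointwise. If $\PP(x)/\Ph(x)\in[1/3.39,\,3.39]$ for all $x$, then the distortion is below $11.5$ and Theorem~\ref{thm:below} applies. Conversely, take an instance of Theorem~\ref{thm:above} with $\kappa=3.4^2=11.56$ and ratios in $[a,\kappa a]$. Multiply $\Ph$ by a small $\epsilon$ and $\PP$ by $\epsilon/(3.4a)$, and put the remaining mass of each on an all-zero column. The run is unchanged, and all ratios now lie in $[1/3.4,\,3.4]$.

\subsection{Learning Time of Arbitrary Learning Algorithms}\label{sec:arb}

We now let $\PP$ be unknown and allow any randomized learner. Lemma~\ref{lem:sqrtup} gives an algorithm, and Lemmas~\ref{lem:sqrtlow} and~\ref{lem:cons} give lower bounds. For the lower bounds we draw $\PP$ at random, independently of the target, so that by averaging every learner has a fixed bad $\PP$. The masses depend on a parameter $\epsilon$, and we analyze the replies in the limit $\epsilon\to0$. Over a bounded number of rounds, a small enough positive $\epsilon$ changes all probabilities by an arbitrarily small amount. We let the learner act arbitrarily on impossible histories.

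\begin{lemma}\label{lem:sqrtup}
For every class of size $n$ and every prior $\QQ$, there is a learner whose expected learning time for $h^*\sim\QQ$ is at most $2\sqrt n$ under every $\PP$.
\end{lemma}
\begin{proof}
The learner queries $m=\lfloor\sqrt n\rfloor$ independent samples $h_1,\dots,h_m$ from $\QQ$, whether or not they survive. It then queries the survivors one at a time.

Put $h_0=h^*$. For each unordered pair $\{a,b\}$ with $h_a\ne h_b$, draw $x_{ab}\sim\PP(h_a,h_b)$ independently. The $x_{0b}$ serve as the teacher's replies. Fix $g\in H$. Say that index $a$ \emph{wins} if, for all $b\ne a$, we have $h_b\ne h_a$ and $g(x_{ab})=h_a(x_{ab})$. Two indices cannot both win, since $h_a(x_{ab})\ne h_b(x_{ab})$. By exchangeability, index $0$ wins with probability at most $1/(m+1)$. This is exactly the event that the second phase is reached with $g$ surviving. The expected learning time is thus at most $m+n/(m+1)\le2\sqrt n$.
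\end{proof}

\begin{definition}\label{def:subsets}
The class $H_n$ has rows $1,\dots,n$ and one column for each $e\subseteq\{1,\dots,n\}$, with $h(e)=1$ exactly when $h\in e$. Given $\alpha\in(0,1]$, draw $\PP$ as follows. Each row is independently \emph{heavy} or \emph{light} with equal probability, and $A$ is the set of heavy rows. For each $h$, let $S_h$ contain each other row independently with probability $\alpha$. For light $h$, put $e_h=\{h\}\cup(S_h\cap A)$. The columns $\{a\}$ with $a\in A$ have mass $1$, the columns $e_h$ have mass $\epsilon$, and all other columns have mass $\epsilon^2$.
\end{definition}

Suppose the target is light. In the limit, a heavy query $h$ receives $\{h\}$. A light query $h\ne h^*$ receives $e_h$ or $e_{h^*}$, according to a fair coin.

\begin{lemma}\label{lem:sqrtlow}
For every learner on $H_n$ there is a $\PP$ under which its expected learning time for a uniform target is at least $\frac14\lfloor\sqrt n/6\rfloor$.
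\end{lemma}
\begin{proof}
Assume $n\ge36$ and take $\alpha=\sqrt{2/n}$. Condition on the target being light, and give the learner $e=e_{h^*}$ for free. Let $\mathcal F$ consist of $e$, the set $A\setminus e$, the sets $S_h$ for $h\notin e$, and the coins of both players. The joint probability of a value of $\mathcal F$ and the event $h^*=v$ is the same for all $v\in e$. So given $\mathcal F$, the target is uniform on $e$.

Define a dummy run that never accepts and treats all of $A'=A\cup e$ as heavy. A query $h\in A'$ receives $\{h\}$ and \emph{marks} $h$. A query $h\notin A'$ receives $\{h\}\cup(S_h\cap A')$ or $e$, according to the teacher's coin, and marks all of $S_h$. The dummy run is determined by $\mathcal F$, and it coincides with the real run until $h^*$ is marked.

When $h\notin A'$ is first queried, $S_h$ is independent of $e$ and of the dummy run so far. Given $e$, each round therefore marks at most $1+\alpha|e|$ new elements of $e$ in expectation. Also $|e|-1\sim\mathrm{Bin}(n-1,\alpha/2)$, so $\EE[1/|e|]\le2/(\alpha n)$. The target is marked within $m$ rounds with probability at most
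\[
m\Big(\frac{2}{\alpha n}+\alpha\Big)=m\sqrt{8/n}.
\]
For $m=\lfloor\sqrt n/6\rfloor$ this is less than $1/2$. The target is light with probability $1/2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cons}
For every consistent learner on $H_n$ there is a $\PP$ under which its expected learning time for a uniform target is at least $(1-o(1))n/32$.
\end{lemma}
\begin{proof}
Take $\alpha=1$. With probability $(1-1/n)/8$, the first query and the target are distinct and light, and the reply is $e=A\cup\{h^*\}$. Given this event, $\EE|A|=(n-2)/2$. Given also $e$, the target is uniform on $e$, which is the set of survivors. From then on each wrong query is heavy and receives only its own singleton. The learner must search $e$ one element at a time, at an expected cost of $|A|/2$ counter-examples.
\end{proof}

\begin{theorem}\label{thm:sqrt}
Let $\PP$ be unknown and the target uniform. In the worst case over classes of size $n$, the optimal expected learning time is $\Theta(\sqrt n)$. Among consistent learners it is $\Theta(n)$.
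\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:sqrtup}, \ref{lem:sqrtlow} and~\ref{lem:cons} with the fact that a consistent learner receives at most $n-1$ counter-examples.
\end{proof}

The class $H_n$ has exponentially many columns. The last theorem shows that a much simpler class already rules out polylogarithmic learning time.

\begin{theorem}\label{thm:ldim}
There are arbitrarily large binary classes $H$ with Littlestone dimension at most $2$ and $|X|\le|H|^{1+o(1)}$ for which the following holds. For every learner there is a $\PP$ under which its expected learning time for a uniform target is at least $\exp(\frac12\sqrt{\ln|H|})$.
\end{theorem}
\begin{proof}
Let $M$ be large, $k=\lfloor(4/3)^M/8\rfloor$ and $H=\mathbb Z_k^M$. The columns are the \emph{lines} $\ell(h,J)=\{h+s\mathbf 1_J:s\in\mathbb Z_k\}$ with \emph{direction} $J\subseteq\{1,\dots,M\}$. A hypothesis has value $1$ on the lines that contain it. There are at most $2^M|H|=|H|^{1+o(1)}$ lines. Two distinct points lie on at most one common line, whose direction must be the support of their difference. An online learner that predicts $0$ on every new column therefore knows the target after two mistakes. So the Littlestone dimension is at most $2$.

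Draw independent fair bits $Z_{j,a}$ for $j\le M$ and $a\in\mathbb Z_k$. Put $J_h=\{j:Z_{j,h_j}=1\}$ and $e_h=\ell(h,J_h)$. Each line of the form $e_h$ has mass $\epsilon^{|J_h|}$, and every other line has mass $\epsilon^{M+1}$. If $g\in e_h$, then $g$ and $h$ agree outside $J_h$. Hence $J_g\subseteq J_h$, and equality forces $e_g=e_h$. In particular $e_g$ is heavier, by a factor of at least $1/\epsilon$, than any other line through $g$. It also follows that if $e_h\ne e_{h^*}$, then whichever of the two has the smaller direction lies in $D(h,h^*)$, and both do if the sizes are equal. In the limit the reply to $h$ is that line, with a fair coin breaking ties.

Give the learner $e=e_{h^*}$ for free, and let $J$ be its direction. Call the outcome \emph{bad} if $J=\emptyset$, or if $e_h=e$ for some $h\ne h^*$. A point of $e$ other than $h^*$ differs from $h^*$ in every coordinate of $J$. So the probability of a bad outcome is at most $k\,\EE[2^{-|J|}]=k(3/4)^M\le1/8$.

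Given $e$, the pair $(h^*,Z)$ can be generated as follows. Choose $h^*$ uniformly from $e$. Independently draw a table $Z^0$ of fair bits, except that $Z^0_{j,h^*_j}=0$ for $j\notin J$. These positions depend only on $e$. Obtain $Z$ from $Z^0$ by setting the bit $(j,h^*_j)$ to $1$ for each $j\in J$.

Define a dummy run that never accepts, computes $e_h$ from $Z^0$, and compares it with $e$ by the rule above, answering arbitrarily if they are equal. Given $e$, this run is independent of $h^*$. Unless the outcome is bad, it coincides with the real run until some query $h$ has $h_j=h^*_j$ for some $j\in J$. Each such $h^*_j$ is uniform on $\mathbb Z_k$. So within $m=\lfloor k/(4M)\rfloor$ rounds this happens with probability at most $mM/k\le1/4$. The expected learning time is therefore at least $m/2$. Finally,
\[
\ln m=(1+o(1))\sqrt{\ln(4/3)\,\ln|H|},\qquad\text{and}\qquad\sqrt{\ln(4/3)}>0.53.\qedhere
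\]
\end{proof}

\section{Discussion}

With an exact distribution, the Randomized algorithm has the better guarantee of the two. Under the uniform prior, Theorem~\ref{thm:below} gives it $\log_2|H|$ for every target, while the Majority algorithm can need twice as many counter-examples. With a poor estimate the order is reversed. The Majority algorithm uses $\Ph$ afresh in each round, so a bounded error costs a bounded factor. The Randomized algorithm multiplies likelihoods, so its errors accumulate. They are harmless while they cost less than one bit per round, and Theorem~\ref{thm:above} shows that any excess over one bit can be exploited for polynomially many rounds.

Removing the likelihoods does not help. Without them, Algorithm~\ref{alg:rand} is a consistent learner that ignores $\PP$, and by Lemma~\ref{lem:cons} it can take linear time. A learner that does not know $\PP$ does better by querying refuted hypotheses. Samples from the prior remain exchangeable with the target, while uniformly chosen survivors do not.

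\section{Conclusion and Future Work}

We found the exact leading constant of the Majority algorithm, the critical distortion of the Randomized algorithm, and the optimal order of the learning time for a random target under an unknown distribution. Three questions remain open. We do not know the behavior of the Randomized algorithm at $\kappa=\kappa^*$. The exponent in Theorem~\ref{thm:above} is very small and its class has exponentially many columns, so it would be useful to find the true exponent as a function of $\kappa$. Finally, for an unknown distribution on polynomially many columns, the optimal learning time is known only to lie between $\exp(\Omega(\sqrt{\log|H|}))$ and $2\sqrt{|H|}$.

\end{document}
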